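\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\MaxIE}{MaxIE}
\DeclareMathOperator{\MinCE}{MinCE}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\title{The Exact Worst-Case Rate of the Polarity Process\\ for the Maximum-Volume Inscribed Ellipsoid Problem}
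\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polarity process of Khachiyan and Todd approaches the maximum-volume
inscribed ellipsoid (MaxIE) of a convex body in $\R^n$ by repeatedly computing
the minimum-volume covering ellipsoid (MinCE) of a shifted polar body. K.~Sun
recently proved that it converges linearly on polytopes, with a factor that is
obtained by compactness and depends on the instance in an unspecified way. We
determine the worst case exactly. For every convex body and every interior
starting point, an iteration multiplies the excess volume of the polar MinCE by
at most $1-1/n$, and this constant is optimal. The bound follows from a
comparison theorem: among all instances with a given dimension and a given
initial potential gap $\delta_0$, a simplex started between its centroid and the
centroid of a facet is slowest at every iteration. This yields the exact
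worst-case number of iterations needed to reach volume ratio $\gamma$, which is
at most $n\delta_0+\frac n2\log\frac1{1-\gamma}+\mathcal O(n)$. For inexact
MinCE oracles we find the exact threshold on the tolerance. It lies between
$(1-\gamma)/n$ and $2(1-\gamma)/n$ and leads to arithmetic bounds with absolute
constants. On centrally symmetric bodies we show that the exact process
terminates after finitely many iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}
Every convex body $P\subset\R^n$ contains a unique ellipsoid of largest volume,
$\MaxIE(P)$, and is contained in a unique ellipsoid of smallest volume,
$\MinCE(P)$. We write $\E^*:=\MaxIE(P)$ and denote its center by $x^*$. Given
$\gamma\in(0,1)$, the MaxIE problem is to find a \emph{$\gamma$-maximal}
ellipsoid, that is, an ellipsoid $\E\subseteq P$ with
\[
  \Vol(\E)\ge\gamma\Vol(\E^*).
\]
The main computational case is a polytope given by $m$ linear inequalities.

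Polarity about an interior point exchanges inscribed and covering ellipsoids.
Khachiyan and Todd \cite{KT} suggested using this correspondence repeatedly,
each time moving the center of polarity to the center of the latest inscribed
ellipsoid. The resulting \emph{polarity process} is Algorithm~\ref{alg:pp}.

\begin{algorithm}[h]
\caption{The Polarity Process \cite{KT,Sun}}\label{alg:pp}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\inte(P)$;
\For{$k=0,1,2,\ldots$}
\State $L_k\gets\MinCE((P-x_k)^\circ)$;
\State $\E_{k+1}\gets x_k+L_k^\circ$; \Comment{an ellipsoid inscribed in $P$}
\State $x_{k+1}\gets$ the center of $\E_{k+1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

K.~Sun \cite{Sun} analyzed the process through the potential and potential gap
\begin{equation}\label{eq:potential}
  v(x):=\log\Vol\bigl(\MinCE((P-x)^\circ)\bigr),\qquad \delta_v(x):=v(x)-v(x^*).
\end{equation}
The main result \cite[Theorem~1]{Sun} states that for every polytope $P$ and
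every $x_0\in\inte(P)$ there is a $q\in(0,1)$ such that
\begin{equation}\label{eq:sun}
  \delta_v(x_{k+1})\le q\,\delta_v(x_k),\qquad k\ge0.
\end{equation}
The factor $q$ comes from continuity and compactness arguments and is not
estimated. Hence \eqref{eq:sun} does not tell whether the process needs
polynomially many iterations, or whether many facets or nearly degenerate
contacts can make it arbitrarily slow. We show that the dimension and the
initial gap alone control the process, and we compute the best possible bound
in these two parameters.

\subsection{Related work}
Khachiyan and Todd \cite{KT} asked whether the process converges. According to
\cite{Sun}, a first proof of convergence, without a rate for the volume, is
contained in unpublished notes of X.~Andy Sun. The fixed-point property of $x^*$
expresses the duality between the John point and the L\"owner point; see Meyer,
Sch\"utt and Werner \cite{MSW}.

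The closest work is \cite{Sun}. We take from it the potential
\eqref{eq:potential}, the facts in Lemma~\ref{lem:basic}, the idea of bounding
$v$ from below by freezing the optimal dual weights, and the model of an inexact
oracle. That paper also gives a sufficient oracle tolerance of order
$\log(1/\gamma)^2/m^2$, up to nonconstructive constants of the instance, and its
arithmetic estimates are conditional on these constants. We know of no earlier
instance-independent rate for the process.

Direct interior-point methods for MaxIE are developed in \cite{NN,KT,Ans,ZG}.
Anstreicher's method \cite{Ans} takes
$\mathcal O(m^{3.5}\log(mR/\log(1/\gamma)))$ operations, where $R$ is the ratio
of the radii of concentric outer and inner balls. Algorithms for MinCE and for
its centered version include \cite{Kha,AST,CCLY,Li}. They address the subproblem
in line~3 of Algorithm~\ref{alg:pp}, whereas our subject is the outer iteration.

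Our proof uses two classical tools: the determinant inequality for isotropic
measures of Ball and Barthe \cite{Ball,Barthe}, and the quadratic-majorant method
for moment problems, as in Bennett \cite{Bennett}. Zhou \cite{Zhou} recently
combined the lifted determinant inequality with quadratic interpolation on John
contacts to find the sharp decrease of the MaxIE volume under a central cut. The
extremal contact configuration there, one pole and one latitude, is the same as
ours. That work compares the MaxIEs of two different bodies and does not treat
the polarity process.

\subsection{Our contributions}
Let $n\ge2$ and $\delta_0:=\delta_v(x_0)$. Apart from the arithmetic counts,
our results do not require $P$ to be a polytope.

\begin{itemize}
\item \textbf{Exact worst-case rate (Theorem~\ref{thm:main}).} For two explicit
increasing functions $\varphi$ and $\psi$ that depend only on $n$, we prove
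\[
  \delta_v(x_k)\le\varphi\bigl((1-\tfrac1n)^k\varphi^{-1}(\delta_0)\bigr),\qquad
  \log\frac{\Vol(\E^*)}{\Vol(\E_k)}\le\psi\bigl((1-\tfrac1n)^k\varphi^{-1}(\delta_0)\bigr).
\]
For every $n$ and $\delta_0$, a simplex attains both bounds for all $k\ge1$. In
particular, the volume $V:=e^v$ of the polar MinCE satisfies
\[
  V(x_{k+1})-V(x^*)\le\Bigl(1-\frac1n\Bigr)\bigl(V(x_k)-V(x^*)\bigr).
\]
We obtain the best factor $q$ in \eqref{eq:sun} for given $n$ and $\delta_0$. It
satisfies
\[
  \frac1{n(1+\delta_0)}\le1-q\le\frac4{n(1+\delta_0)}
\]
and tends to $(1-1/n)^2$ as $\delta_0\downarrow0$. We also obtain the exact
worst-case iteration count, explicit rates for centers and shapes, and a
computable stopping test.

\item \textbf{Exact oracle tolerance (Theorem~\ref{thm:inexact}).} We identify a
number $\epsilon^*\in[\frac{1-\gamma}{n},\frac{2(1-\gamma)}{n}]$ such that the
inexact process always reaches a $\gamma$-maximal ellipsoid if the tolerance is
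below $\epsilon^*$, and can fail to do so if it is above $\epsilon^*$. This gives
unconditional polynomial arithmetic bounds.

\item \textbf{Finite termination under symmetry (Theorem~\ref{thm:sym}).} If $P$
is centrally symmetric, then $\E_k=\E^*$ for all $k\ge n\delta_0+2$.
\end{itemize}

An iteration has two halves: it passes from a point to an ellipsoid, and then
from that ellipsoid to its center. We prove a sharp inequality for each half
(Propositions~\ref{prop:first} and~\ref{prop:second}), and the same points of the
simplex are extremal for both. The second inequality is the harder one. It also
yields the inexact analysis, with no perturbation estimates.

\subsection{Notation and organization}
A convex body is a compact convex set with nonempty interior. The polar of $C$
is $C^\circ:=\{a:a^\top y\le1\ \forall y\in C\}$, and $\B$ is the closed
Euclidean unit ball. All random variables take finitely many values, each with
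positive probability, so $\Ex$ is a finite weighted average. We assume $n\ge2$,
since for $n=1$ the first iteration returns $P$ itself, and we put
\[
  \theta:=1-\frac1n,\qquad\text{so that}\qquad \frac1n\le\log\frac1\theta\le\frac1{n-1}.
\]

Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:exact} proves the
main theorem, Section~\ref{sec:inexact} treats inexact oracles, and
Section~\ref{sec:sym} treats symmetric bodies. Section~\ref{sec:concl} states what
remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Ellipsoids and their polars}
For $Q\succ0$ let $\E(c,Q):=\{y:(y-c)^\top Q(y-c)\le1\}$. We normalize volume by
$\Vol(\B)=1$, so that $\Vol(\E(c,Q))=(\det Q)^{-1/2}$. The next formulas are
standard; see \cite[Lemma~1]{Sun}.

\begin{lemma}\label{lem:polar}
Let $\E=\E(c,Q)$ with $\tau:=c^\top Qc<1$. Then $\E^\circ$ is an ellipsoid with
center $-Qc/(1-\tau)$, and $\Vol(\E)\Vol(\E^\circ)=(1-\tau)^{-(n+1)/2}$.
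\end{lemma}

\subsection{The potential gap and the volume gap}
For $x\in\inte(P)$ write
\[
  L(x):=\MinCE((P-x)^\circ)=\E(c(x),Q(x)),\qquad \tau(x):=c(x)^\top Q(x)c(x).
\]
The origin is interior to $(P-x)^\circ$, so $\tau(x)<1$. One iteration from $x$
produces the ellipsoid $\E^+(x):=x+L(x)^\circ\subseteq P$, with center
\begin{equation}\label{eq:K}
  \K(x)=x-\frac{Q(x)c(x)}{1-\tau(x)}.
\end{equation}
If $\E\subseteq P$ is an ellipsoid and $x\in\inte(\E)$, then $(\E-x)^\circ$ covers
$(P-x)^\circ$. By uniqueness of the MinCE,
\begin{equation}\label{eq:upper}
  v(x)\le\log\Vol((\E-x)^\circ),\quad\text{with equality if and only if }\E=\E^+(x).
\end{equation}
The \emph{volume gap} of an ellipsoid $\E\subseteq P$ is
\[
  \Delta(\E):=\log\bigl(\Vol(\E^*)/\Vol(\E)\bigr)\ge0.
\]
The process commutes with invertible affine maps, and $\delta_v$, $\Delta$ and
$\tau$ are invariant under them.

\begin{lemma}[cf.\ \cite{Sun}]\label{lem:basic}
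We have $v(x^*)=-\log\Vol(\E^*)$ and $\E^+(x^*)=\E^*$. For every $x\in\inte(P)$,
\begin{equation}\label{eq:half}
  0\le\Delta(\E^+(x))=\delta_v(x)+\frac{n+1}2\log(1-\tau(x))\le\delta_v(x),
\end{equation}
and $\delta_v(x)\le\Delta(\E)$ for every ellipsoid $\E\subseteq P$ centered at $x$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:polar} gives
$v(x)=-\log\Vol(\E^+(x))-\frac{n+1}2\log(1-\tau(x))\ge-\log\Vol(\E^*)$. If
$\E\subseteq P$ is centered at $x$, then \eqref{eq:upper} reads
$v(x)\le-\log\Vol(\E)$. For $x=x^*$ and $\E=\E^*$ the two bounds coincide, which
proves the first sentence. The remaining claims follow by subtracting $v(x^*)$.
\end{proof}

\subsection{Contact vectors}
John's theorem \cite{John} states that if $\MinCE(C)=\B$ for a convex body $C$,
then there are finitely many unit vectors $u_i\in C$ and weights $\lambda_i>0$
with $\sum\lambda_i=1$, $\sum\lambda_iu_i=0$ and $\sum\lambda_iu_iu_i^\top=I_n/n$.
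Fix $x\in\inte(P)$ and abbreviate $c=c(x)$ and $Q=Q(x)$. Applying the theorem to
an affine image of $(P-x)^\circ$ gives a random vector $a$ such that
\begin{equation}\label{eq:contact}
  a\in(P-x)^\circ,\qquad (a-c)^\top Q(a-c)=1,\qquad \Ex a=c,\qquad \Cov(a)=\frac1nQ^{-1}.
\end{equation}
We fix one such $a$ for each $x$ and call it the \emph{contact vector} at $x$. Its
normalized lift satisfies
\begin{equation}\label{eq:lift}
  z:=\begin{bmatrix}(nQ)^{1/2}(a-c)\\1\end{bmatrix},\qquad
  \Ex zz^\top=I_{n+1},\qquad \|z\|^2=n+1.
\end{equation}
For $w\ne0$ put $Z:=a^\top w$, $\mu:=c^\top w$ and $s:=(w^\top Q^{-1}w)^{1/2}>0$.
Then \eqref{eq:contact} and Cauchy--Schwarz give
\begin{equation}\label{eq:marginal}
  \Ex Z=\mu,\qquad \Var Z=\frac{s^2}n,\qquad Z\le\mu+s,\qquad \mu\le\sqrt{\tau(x)}\,s.
\end{equation}

\section{Exact convergence rate of the polarity process}\label{sec:exact}
We measure the potential gap on a nonlinear scale, chosen so that the extremal
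trajectory becomes a geometric progression.

\subsection{Comparison functions}
For $\xi\ge0$ define
\begin{align*}
  \varphi(\xi)&:=(n+1)\log(1+\xi)-n\log\Bigl(1+\frac{n+1}{n}\xi\Bigr),\\
  \psi(\xi)&:=\frac{n+1}2\log(1+\xi)-\frac{n-1}2\log\Bigl(1+\frac{n+1}{n-1}\xi\Bigr),
\end{align*}
together with
\[
  \chi(\xi):=\psi(\xi)-\varphi(\xi),\qquad r(\xi):=\frac{\xi}{n(1+\xi)},\qquad
  \omega(\xi):=\log(1+\xi)-\frac\xi{1+\xi}.
\]
On the extremal trajectory, $\varphi$, $\psi$ and $r^2$ will be the values of
$\delta_v$, $\Delta$ and $\tau$.

\begin{lemma}\label{lem:functions}
The following statements hold.
\begin{enumerate}
\item The functions $\varphi,\psi,\chi$ vanish at $0$ and are strictly increasing, with
\begin{gather}
  \varphi'(\xi)=\frac{(n+1)\xi}{(1+\xi)(n+(n+1)\xi)},\qquad
  \psi'(\xi)=\frac{(n+1)\xi}{(1+\xi)(n-1+(n+1)\xi)},\label{eq:der}\\
  \chi'(\xi)=\frac{\varphi'(\xi)}{n-1+(n+1)\xi}=\frac{\psi'(\xi)}{n+(n+1)\xi}.\label{eq:chider}
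\end{gather}
\item With $r=r(\xi)\in[0,1/n)$,
\begin{align}
  \varphi(\xi)&=-\log(1-nr)-n\log(1+r),\label{eq:phir}\\
  \chi(\xi)&=n\log(1+r)-\frac{n-1}2\log\Bigl(1+\frac{2nr}{n-1}\Bigr),\label{eq:chir}\\
  \psi(\theta\xi)&=\varphi(\xi)+\frac{n+1}2\log(1-r^2).\label{eq:psir}
\end{align}
\item We have
\[
  \frac12\Bigl(\frac\xi{1+\xi}\Bigr)^2\le\omega(\xi)\le\varphi(\xi)\le\psi(\xi)
  \le\min\Bigl\{\log(1+\xi),\ \frac32\xi^2,\ \omega(2\xi)\Bigr\}.
\]
In particular, $\varphi$ and $\psi$ are bijections of $[0,\infty)$.
\item The functions $e^\varphi$ and $e^\psi$ are convex.
\item $\chi(\infty):=\lim_{\xi\to\infty}\chi(\xi)
=\frac{n+1}2\log(1+\frac1n)+\frac{n-1}2\log(1-\frac1n)\ge\frac1{2n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by differentiation. Part 2 follows by substituting
\[
  1-nr=\frac1{1+\xi},\quad 1+r=\frac{1+\frac{n+1}n\xi}{1+\xi},\quad
  1-r=\frac{1+\theta\xi}{1+\xi},\quad 1+\frac{2nr}{n-1}=\frac{1+\frac{n+1}{n-1}\xi}{1+\xi}.
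\]
In part 3, $\omega(\xi)=-\log(1-t)-t\ge t^2/2$ for $t=\xi/(1+\xi)$. The other
inequalities follow by integrating
\[
  \omega'(\xi)=\frac\xi{(1+\xi)^2}\le\varphi'(\xi)\le\psi'(\xi)\le\frac{3\xi}{(1+\xi)(1+3\xi)}
  \le\min\Bigl\{\frac1{1+\xi},\,3\xi,\,\frac{4\xi}{(1+2\xi)^2}\Bigr\}.
\]
In part 4, both functions have the form $f^p/g^{p-1}$ with $p>1$ and $f,g$
positive and affine in $\xi$. This expression is the perspective of $f\mapsto f^p$,
so it is jointly convex in $(f,g)$. In part 5, the limit is \eqref{eq:chir} at
$r=1/n$. The bound is the inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ at
$t=1/n$.
\end{proof}

The \emph{level} of a point $x\in\inte(P)$ is
\[
  \xi(x):=\varphi^{-1}(\delta_v(x)).
\]

\subsection[A logarithmic lower bound on v]{A logarithmic lower bound on $v$}
The contact vector at a single point bounds $v$ from below on all of $\inte(P)$.

\begin{lemma}\label{lem:minorant}
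Let $x,y\in\inte(P)$ and let $a$ be the contact vector at $x$. Then
$a^\top(y-x)<1$ and
\[
  v(y)\ge v(x)-(n+1)\,\Ex\log\bigl(1-a^\top(y-x)\bigr).
\]
\end{lemma}
\begin{proof}
Put $\ell:=1-a^\top(y-x)$. It is positive because $a\in(P-x)^\circ$ and $y$ is
interior. For $p\in P$ we have $a^\top(p-y)\le\ell$, so
$a':=a/\ell\in(P-y)^\circ\subseteq L(y)$. Hence
\[
  \tr\bigl(Q(y)\Cov(a')\bigr)\le\Ex\,(a'-c(y))^\top Q(y)(a'-c(y))\le1,
\]
and the AM--GM inequality gives $\det(n\Cov(a'))\le\det Q(y)^{-1}=e^{2v(y)}$.

With $z$ as in \eqref{eq:lift},
\[
  \begin{bmatrix}a'\\1\end{bmatrix}=\frac1\ell\,Tz,\qquad
  T:=\begin{bmatrix}I_n&0\\-(y-x)^\top&1\end{bmatrix}
     \begin{bmatrix}(nQ(x))^{-1/2}&c(x)\\0&1\end{bmatrix},
\]
and $(\det T)^2=n^{-n}e^{2v(x)}$. By the Schur complement formula,
$\det\Cov(a')$ is the determinant of the second-moment matrix of the vector on
the left. Therefore
\[
  e^{2v(y)}\ge e^{2v(x)}\det G,\qquad G:=\Ex[\ell^{-2}zz^\top].
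\]
It remains to apply the Ball--Barthe inequality, whose proof we recall. Let
$f_1,\dots,f_{n+1}$ be an orthonormal eigenbasis of $G$. Since
$\Ex(f_j^\top z)^2=1$, Jensen's inequality gives
\[
  \log\det G=\sum_j\log\Ex\bigl[(f_j^\top z)^2\ell^{-2}\bigr]
  \ge\sum_j\Ex\bigl[(f_j^\top z)^2\log\ell^{-2}\bigr]=-2(n+1)\,\Ex\log\ell,
\]
where the last step uses $\|z\|^2=n+1$.
\end{proof}

\begin{definition}
Let $a$ be the contact vector at $x$ and let $\xi>0$. A vector $w\in\R^n$ is a
\emph{$\xi$-witness at $x$} if $a^\top w>-1$ and
$(n+1)\,\Ex\log(1+a^\top w)\ge\varphi(\xi)$.
\end{definition}

A witness is nonzero. Lemma~\ref{lem:minorant} with $y=x^*$ shows that
\begin{equation}\label{eq:witness}
  x-x^*\text{ is a $\xi(x)$-witness at $x$ whenever }\xi(x)>0.
\end{equation}
This reduces the analysis to questions about one real random variable.

\subsection{From a point to the next ellipsoid}
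\begin{lemma}\label{lem:twopoint}
Let $Z$ have mean $\mu$ and variance $s^2/n$ with $s>0$, and suppose that
$-1<Z\le\mu+s$. Then $\mu-s/n>-1$ and
\[
  (n+1)\,\Ex\log(1+Z)\le\log(1+\mu+s)+n\log(1+\mu-s/n).
\]
\end{lemma}
\begin{proof}
Since $Z$ is not constant, $0<\Ex[(\mu+s-Z)(1+Z)]=s(1+\mu-s/n)$, which is the
first claim. Put $t_0:=\mu-s/n$ and $t_1:=\mu+s$. Let $H$ be the polynomial of
degree at most two that agrees with $f(t):=\log(1+t)$ at $t_1$ and to first order
at $t_0$. For $-1<t\le t_1$, the interpolation remainder formula gives a $t'>-1$
with
\[
  f(t)-H(t)=\tfrac16f'''(t')(t-t_0)^2(t-t_1)\le0.
\]
The law with mass $1/(n+1)$ at $t_1$ and mass $n/(n+1)$ at $t_0$ has the same mean
and variance as $Z$. Thus $(n+1)\Ex f(Z)\le(n+1)\Ex H(Z)=f(t_1)+nf(t_0)$.
\end{proof}

\begin{proposition}\label{prop:first}
If $w$ is a $\xi$-witness at $x$, then the quantities in \eqref{eq:marginal}
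satisfy $\mu\ge r(\xi)s$, and hence $\tau(x)\ge r(\xi)^2$. Consequently, for every
$x\in\inte(P)$,
\begin{equation}\label{eq:A}
  \Delta(\E^+(x))\le\psi(\theta\,\xi(x)).
\end{equation}
\end{proposition}
\begin{proof}
Let $r=r(\xi)$ and suppose that $\mu<rs$. By Lemma~\ref{lem:twopoint}, the numbers
\[
  U:=(1-nr)(1+rs+s),\qquad W:=(1+r)(1+rs-s/n)
\]
are positive, and
\[
  \varphi(\xi)<\log(1+rs+s)+n\log(1+rs-s/n)=\varphi(\xi)+\log U+n\log W,
\]
where the equality is \eqref{eq:phir}. But $U+nW=n+1$, so $\log U+n\log W\le0$.
This contradiction proves $\mu\ge rs$, and \eqref{eq:marginal} gives
$\tau(x)\ge r^2$.

If $\xi(x)=0$, then \eqref{eq:A} follows from \eqref{eq:half}. Otherwise take
$\xi=\xi(x)$. By \eqref{eq:witness}, \eqref{eq:half} and \eqref{eq:psir},
$\Delta(\E^+(x))\le\varphi(\xi)+\frac{n+1}2\log(1-r^2)=\psi(\theta\xi)$.
\end{proof}

\subsection{From an ellipsoid to its center}
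We now find the sharp form of the inequality $\delta_v(x)\le\Delta(\E)$ of
Lemma~\ref{lem:basic}. The following lemma compares the lower bound of
Lemma~\ref{lem:minorant} at two points on opposite sides of $x$.

\begin{lemma}\label{lem:twosided}
Let $\eta>0$, and put
\[
  \rho:=\frac\eta{n-1+n\eta}\in(0,1),\qquad \Lambda:=n-1+(n+1)\eta.
\]
Let $X$ take values in $(-1/\eta,1]$ and have mean $\mu$ and variance $s^2/n$,
where $s>0$ and $\mu+s\ge1$. Then
\[
  \frac{n+1}2\log(1-\rho^2)-(n+1)\,\Ex\log(1-\rho X)
  \ \ge\ \chi(\eta)+\frac{(n+1)\,\Ex\log(1+\eta X)-\varphi(\eta)}{\Lambda}.
\]
\end{lemma}
\begin{proof}
Put $\alpha:=1/(\Lambda+1)$, so that $-\alpha\in(-1/\eta,0)$, and define
\[
  g(t):=\log(1+\eta t)+\Lambda\log(1-\rho t),\qquad -1/\eta<t\le1.
\]
Since $\eta-\Lambda\rho=-\eta\rho$, we have
\[
  g'(t)=-(t+\alpha)\kappa(t),\qquad
  \kappa(t):=\frac{\eta\rho}{\alpha(1+\eta t)(1-\rho t)}>0.
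\]
For $t\le1$, the derivative of $(1+\eta t)(1-\rho t)$ is at least
$\eta-\rho-2\eta\rho=\rho(n-2)(1+\eta)\ge0$. Hence $\kappa$ is nonincreasing. In the
identity
\[
  g(-\alpha)-g(t)=(t+\alpha)^2\int_0^1\sigma\,\kappa\bigl(-\alpha+\sigma(t+\alpha)\bigr)\,d\sigma,
\]
the integral is therefore positive and smallest at $t=1$. It follows that
$g(-\alpha)>g(1)$ and
\[
  g(t)\le g(-\alpha)-\Bigl(\frac{t+\alpha}{1+\alpha}\Bigr)^2\bigl(g(-\alpha)-g(1)\bigr),
  \qquad -1/\eta<t\le1.
\]
By Cauchy--Schwarz and the hypothesis $\mu+s\ge1$,
\[
  \Ex(X+\alpha)^2=(\mu+\alpha)^2+\frac{s^2}n\ge\frac{(\mu+\alpha+s)^2}{n+1}\ge\frac{(1+\alpha)^2}{n+1}.
\]
The last two displays give
\begin{equation}\label{eq:gbound}
  (n+1)\,\Ex g(X)\le g(1)+n\,g(-\alpha).
\end{equation}
To evaluate the right-hand side, note that
\[
  1-\eta\alpha=\frac{1+\eta}{1+\frac{n+1}n\eta},\qquad
  \frac{1+\rho}{1-\rho}=\frac{1+\frac{n+1}{n-1}\eta}{1+\eta},\qquad
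  1+\rho\alpha=(1+\rho)(1-\eta\alpha).
\]
Hence $\log(1+\eta)+n\log(1-\eta\alpha)=\varphi(\eta)$, and
\begin{align*}
  &\log(1-\rho)+n\log(1+\rho\alpha)-\frac{n+1}2\log(1-\rho^2)\\
  &\qquad=\frac{n-1}2\log\frac{1+\rho}{1-\rho}+n\log(1-\eta\alpha)=-\chi(\eta).
\end{align*}
So the right-hand side of \eqref{eq:gbound} equals
$\varphi(\eta)+\Lambda\bigl[\frac{n+1}2\log(1-\rho^2)-\chi(\eta)\bigr]$. Dividing
\eqref{eq:gbound} by $\Lambda$ and rearranging proves the lemma.
\end{proof}

\begin{proposition}\label{prop:second}
Let $\E\subseteq P$ be an ellipsoid with center $x$. If there is a $\xi$-witness at
$x$, then $\Delta(\E)\ge\delta_v(x)+\chi(\xi)$. Consequently, every ellipsoid
$\E\subseteq P$ with center $x$ satisfies
\begin{equation}\label{eq:B}
  \psi(\xi(x))\le\Delta(\E).
\end{equation}
\end{proposition}
\begin{proof}
An affine change of coordinates with linear part $T$ sends the contact vector $a$
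to $T^{-\top}a$ and a witness $w$ to the witness $Tw$. We may therefore assume that
$x=0$ and $\E=\B$. Then $\|a\|\le1$, and the quantity to be bounded is
\[
  D:=\Delta(\E)-\delta_v(0)=-v(0).
\]
Write $w=\eta u$ with $\eta>0$ and $\|u\|=1$, and put $X:=a^\top u\in(-1/\eta,1]$.
Its mean is $\mu:=c(0)^\top u$ and its variance is $s^2/n$, where
$s:=(u^\top Q(0)^{-1}u)^{1/2}$. Proposition~\ref{prop:first}, after division by
$\eta$, gives $\mu\ge rs$ with $r=r(\xi)$.

\emph{Case 1: $\mu+s\le1$.} Then $s\le1/(1+r)$. Write the matrix
$Q(0)^{-1}=n\Cov(a)$ in an orthonormal basis that begins with $u$. Its first
diagonal entry is $s^2$, and the others sum to at most
\[
  n\,\Ex(\|a\|^2-X^2)\le n-n\mu^2-s^2\le n-(1+nr^2)s^2.
\]
Hadamard's inequality and AM--GM give
\[
  e^{-2D}=\det Q(0)^{-1}\le s^2\left(\frac{n-(1+nr^2)s^2}{n-1}\right)^{n-1}.
\]
The right-hand side increases with $s^2$ on $[0,1/(1+nr^2)]$. This interval
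contains $1/(1+r)^2$ because $nr<1$. Replacing $s$ by $1/(1+r)$ and using
\eqref{eq:chir}, we get
\[
  e^{-2D}\le(1+r)^{-2n}\Bigl(1+\frac{2nr}{n-1}\Bigr)^{n-1}=e^{-2\chi(\xi)}.
\]

\emph{Case 2: $\mu+s>1$.} Take $\rho$ and $\Lambda$ from
Lemma~\ref{lem:twosided}. The point $\rho u$ is interior to $\B\subseteq P$. We
bound $v(\rho u)$ from below by Lemma~\ref{lem:minorant}, and from above by
\eqref{eq:upper} and Lemma~\ref{lem:polar}:
\[
  -D-(n+1)\,\Ex\log(1-\rho X)\le v(\rho u)\le-\frac{n+1}2\log(1-\rho^2).
\]
Since $w$ is a $\xi$-witness, Lemma~\ref{lem:twosided} now yields
\[
  D\ge\chi(\eta)+\frac{\varphi(\xi)-\varphi(\eta)}{\Lambda}.
\]
By \eqref{eq:chider}, the derivative of $\chi\circ\varphi^{-1}$ at $\varphi(t)$ is
$1/(n-1+(n+1)t)$, so this function is concave. The right-hand side above is its
tangent line at $\varphi(\eta)$, evaluated at $\varphi(\xi)$. Hence $D\ge\chi(\xi)$
in this case too.

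Finally, \eqref{eq:B} is trivial if $\xi(x)=0$. Otherwise it follows from
\eqref{eq:witness} and $\psi=\varphi+\chi$.
\end{proof}

The volume gap also controls the center and the shape of an inscribed ellipsoid.

\begin{lemma}\label{lem:stability}
Let $\E\subseteq P$ be an ellipsoid with center $x$ and $\Delta(\E)\le\psi(\zeta)$.
Then $x-x^*\in\zeta(\E^*-x^*)$ and
\[
  (1+2\zeta)^{-1}(\E^*-x^*)\subseteq\E-x\subseteq(1+2\zeta)(\E^*-x^*).
\]
\end{lemma}
\begin{proof}
We may assume $\E^*=\B$. Then $L(0)=\B$ by Lemma~\ref{lem:basic}, so the contact
vector $a$ at $0$ is a unit vector with $\Ex a=0$ and $\Ex aa^\top=I_n/n$. Suppose
that $s:=\|x\|>0$. Lemma~\ref{lem:minorant} and Lemma~\ref{lem:twopoint}, applied
to $Z=-a^\top x$, give $s<n$ and
\[
  \delta_v(x)\ge-\log(1+s)-n\log(1-s/n)=\int_0^s\frac{(n+1)t\,dt}{(1+t)(n-t)}\ge\varphi(s),
\]
where the last step uses \eqref{eq:der}. With \eqref{eq:B} we obtain
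$\|x\|\le\xi(x)\le\zeta$.

Write $\E=x+A\B$ with $A\succ0$. Since $x+Aa\in P$, we have $a^\top(x+Aa)\le1$, and
averaging gives $\tr A\le n$. The eigenvalues $t_j$ of $A$ therefore satisfy
\[
  \sum_j(t_j-1-\log t_j)\le-\log\det A=\Delta(\E)\le\omega(2\zeta).
\]
Now $t-1-\log t$ equals $\omega(1/t-1)$ for $0<t\le1$ and is at least $\omega(t-1)$
for $t\ge1$. Since $\omega$ is nonnegative and strictly increasing, every $t_j$
lies in $[(1+2\zeta)^{-1},1+2\zeta]$.
\end{proof}

\subsection{The process on a simplex}
\begin{proposition}\label{prop:simplex}
Let $P$ be a simplex with barycentric coordinates $b_0,\dots,b_n$. For $\xi\ge0$,
let $p(\xi)$ be the point with $b_0=\frac1{(n+1)(1+\xi)}$ and $b_1=\dots=b_n$. Then
\[
  \delta_v(p(\xi))=\varphi(\xi),\quad \tau(p(\xi))=r(\xi)^2,\quad
  \K(p(\xi))=p(\theta\xi),\quad \Delta(\E^+(p(\xi)))=\psi(\theta\xi).
\]
\end{proposition}
\begin{proof}
Fix $x\in\inte(P)$ and drop the argument $x$ from $c,Q,\tau$. The body
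$(P-x)^\circ$ is a simplex whose vertices $a_0,\dots,a_n$ are determined by
\[
  b_i(y)/b_i(x)=1-a_i^\top(y-x),\qquad y\in\R^n.
\]
The values of the contact vector are extreme points of $L(x)$, hence vertices of
$(P-x)^\circ$. All vertices occur, because the covariance is nonsingular. Let
$\lambda_i$ be their probabilities and $z_i$ their lifts \eqref{eq:lift}. As
$\sum\lambda_iz_iz_i^\top=I_{n+1}$, the $n+1$ vectors $\sqrt{\lambda_i}z_i$ are
orthonormal. Thus
\begin{equation}\label{eq:gram}
  \lambda_i=\frac1{n+1},\qquad (a_i-c)^\top Q(a_j-c)=-\frac1n\quad(i\ne j).
\end{equation}
Lemma~\ref{lem:minorant} now reads $v(y)-v(x)\ge-\sum_i\log(b_i(y)/b_i(x))$.
Exchanging $x$ and $y$ shows that equality holds. So $v$ is minimized at the
centroid, and
\[
  \delta_v(x)=-\sum_i\log(1+t_i),\qquad t_i:=(n+1)b_i(x)-1.
\]
Since $\sum_jb_j\equiv1$, we have $\sum_jb_j(x)a_j=0$, that is,
$c=-\sum_jb_j(x)(a_j-c)$. By \eqref{eq:gram} and $\sum_it_i=0$,
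\[
  (a_i-c)^\top Qc=-\frac{t_i}n,\qquad
  \tau=\frac1n\sum_ib_i(x)t_i=\frac{\sum_it_i^2}{n(n+1)}.
\]
Formula \eqref{eq:K} then gives
\[
  \frac{b_i(\K(x))}{b_i(x)}=1+\frac{a_i^\top Qc}{1-\tau}=\frac{1-t_i/n}{1-\tau}.
\]
At $x=p(\xi)$ we have $t_0=-nr$ and $t_1=\dots=t_n=r$, where $r=r(\xi)$. Hence
$\tau=r^2$, and $\delta_v(x)=\varphi(\xi)$ by \eqref{eq:phir}. The last $n$
coordinates of $\K(x)$ are equal, and
$(n+1)b_0(\K(x))=(1-nr)/(1-r)=1/(1+\theta\xi)$. So $\K(x)=p(\theta\xi)$. The
formula for $\Delta$ follows from \eqref{eq:half} and \eqref{eq:psir}.
\end{proof}

\subsection{Exact rate and iteration complexity}
For $\gamma\in(0,1]$ put $\xi_\gamma:=\psi^{-1}(\log(1/\gamma))$.

\begin{theorem}\label{thm:main}
Let $P\subset\R^n$ be a convex body, $n\ge2$, and let $x_0\in\inte(P)$ have
$\delta_0:=\delta_v(x_0)>0$. Put $\xi_0:=\varphi^{-1}(\delta_0)$. The polarity
process satisfies $\xi(x_{k+1})\le\theta\,\xi(x_k)$ for all $k\ge0$, and
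\begin{equation}\label{eq:main}
  \delta_v(x_k)\le\varphi(\theta^k\xi_0),\qquad
  \Delta(\E_k)\le\psi(\theta^k\xi_0),\qquad k\ge1.
\end{equation}
If $P$ is a simplex and $x_0=p(\xi_0)$, all these inequalities are equalities.
Moreover, the following statements hold.
\begin{enumerate}
\item \textbf{(Universal contraction)} With $V:=e^v$,
\begin{align*}
  V(x_{k+1})-V(x^*)&\le\theta\,\bigl(V(x_k)-V(x^*)\bigr),&&k\ge0,\\
  \frac{\Vol(\E^*)}{\Vol(\E_{k+1})}-1&\le\theta\Bigl(\frac{\Vol(\E^*)}{\Vol(\E_k)}-1\Bigr),&&k\ge1.
\end{align*}
In neither inequality can $\theta=1-1/n$ be replaced by a smaller number that
depends only on $n$.

\item \textbf{(Optimal factor for the potential gap)} The smallest $q$ for which
\eqref{eq:sun} holds on all instances with dimension $n$ and initial gap
$\delta_0$ is $q_n(\delta_0):=\varphi(\theta\xi_0)/\varphi(\xi_0)$. It satisfies
\[
  \frac1{n(1+\delta_0)}\le1-q_n(\delta_0)\le\frac4{n(1+\delta_0)},\qquad
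  \lim_{\delta_0\downarrow0}q_n(\delta_0)=\theta^2.
\]

\item \textbf{(Centers and shapes)} For $k\ge1$ we have
$x_k-x^*\in\theta^k\xi_0(\E^*-x^*)$ and
\[
  (1+2\theta^k\xi_0)^{-1}(\E^*-x^*)\subseteq\E_k-x_k\subseteq(1+2\theta^k\xi_0)(\E^*-x^*).
\]

\item \textbf{(Exact iteration complexity)} Let $\gamma\in(0,1)$. Over all
instances with dimension $n$ and initial gap $\delta_0$, the largest number of
iterations needed to produce a $\gamma$-maximal ellipsoid is exactly
\[
  N:=\max\left\{1,\left\lceil\frac{\log(\xi_0/\xi_\gamma)}{\log(1/\theta)}\right\rceil\right\}.
\]
With $M:=\delta_0+\frac12\log\frac1{1-\gamma}$, we always have
$N\le\lceil n(M+2)\rceil$. If $\delta_0\ge1$ and $\gamma\ge0.9$, then also
$N\ge(n-1)(M-2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\ge1$ put $\zeta_k:=\psi^{-1}(\Delta(\E_k))$. The ellipsoid
$\E_{k+1}=\E^+(x_k)$ is centered at $x_{k+1}$, so \eqref{eq:B} and \eqref{eq:A} give
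\begin{equation}\label{eq:chain}
  \xi(x_{k+1})\le\zeta_{k+1}\le\theta\,\xi(x_k),\qquad k\ge0.
\end{equation}
Induction proves \eqref{eq:main}. The equality statement is
Proposition~\ref{prop:simplex}.

\emph{Part 1.} The function $e^\varphi-1$ is convex and increasing, and it
vanishes at $0$. Therefore $e^{\varphi(\theta\xi)}-1\le\theta(e^{\varphi(\xi)}-1)$.
Together with \eqref{eq:chain} and $V(x)=V(x^*)e^{\varphi(\xi(x))}$, this is the
first inequality. The second follows in the same way from the convexity of
$e^\psi$ and from $\zeta_{k+1}\le\theta\zeta_k$. Both $e^{\varphi(\xi)}/\xi$ and
$e^{\psi(\xi)}/\xi$ have finite positive limits as $\xi\to\infty$. Hence on the
simplex, for fixed $k$, the ratios of consecutive terms tend to $\theta$ as
$\xi_0\to\infty$.

\emph{Part 2.} Let $\Phi(\delta):=\varphi(\theta\varphi^{-1}(\delta))$, so that
$\delta_v(x_{k+1})\le\Phi(\delta_v(x_k))$. By \eqref{eq:der},
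\[
  \Phi'(\varphi(\xi))=\theta^2\cdot\frac{1+\xi}{1+\theta\xi}\cdot\frac{n+(n+1)\xi}{n+(n+1)\theta\xi},
\]
which increases from $\theta^2$ to $1$. Thus $\Phi$ is convex with $\Phi(0)=0$, and
$q_n(\delta)=\Phi(\delta)/\delta$ is nondecreasing with limit $\theta^2$ at $0$.
Since $\delta_v(x_k)\le\delta_0$, inequality \eqref{eq:sun} holds with
$q=q_n(\delta_0)$. The first iteration on the simplex excludes any smaller factor.
By the convexity argument of part 1,
\[
  \Phi(\delta)\le\log\bigl(1+\theta(e^\delta-1)\bigr)
  =\delta+\log\Bigl(1-\frac{1-e^{-\delta}}n\Bigr)\le\delta-\frac{\delta}{n(1+\delta)},
\]
which is the lower bound on $1-q_n$. For the upper bound, note that
$1-q_n(\delta)\le1-\theta^2\le2/n$. Also $\varphi'(\xi)\le1/\xi$, so
$\delta(1-q_n(\delta))=\delta-\Phi(\delta)\le\log(1/\theta)\le2/n$. Add these two
estimates.

\emph{Part 3.} Apply Lemma~\ref{lem:stability} with $\zeta=\theta^k\xi_0$.

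\emph{Part 4.} By \eqref{eq:main}, the condition $\theta^k\xi_0\le\xi_\gamma$ is
sufficient for $\E_k$ to be $\gamma$-maximal, and on the simplex it is necessary.
The least $k\ge1$ that satisfies it is $N$. We estimate $N$ with part 3 of
Lemma~\ref{lem:functions}. From $\omega(\xi_0)\le\delta_0$ we get
$\log\xi_0\le\delta_0+1$, and we have $\frac32\xi_\gamma^2\ge\log(1/\gamma)\ge1-\gamma$.
Hence $\log(\xi_0/\xi_\gamma)\le M+2$. If $\delta_0\ge1$, then
$\xi_0\ge e^{\delta_0}-1\ge e^{\delta_0}/2$. If $\gamma\ge0.9$, then
$\log(1/\gamma)\le\frac{10}9(1-\gamma)$, so
\[
  \frac{\xi_\gamma}{1+\xi_\gamma}\le\sqrt{2\log(1/\gamma)}\le\frac32\sqrt{1-\gamma}\le\frac12,
\]
and thus $\xi_\gamma\le3\sqrt{1-\gamma}$. Under both assumptions,
$\log(\xi_0/\xi_\gamma)\ge M-\log6\ge M-2>0$. The bounds on $N$ now follow from
$n-1\le1/\log(1/\theta)\le n$.
\end{proof}

The extremal body is a polytope, so restricting to polytopes does not change any
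of the worst-case values. Part 2 also shows that no factor $q<1$ depending only on
$n$ can work in \eqref{eq:sun}, although one exists for $V$.

\begin{corollary}\label{cor:radius}
Suppose that $t\B\subseteq P-x_0\subseteq Rt\B$ for some $t>0$. Then
$\delta_v(x_0)\le n\log R$, and $\E_k$ is $\gamma$-maximal for every
\[
  k\ge n^2\log R+\frac n2\log\frac1{1-\gamma}+2n.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:basic}, $\delta_v(x_0)\le\Delta(x_0+t\B)\le n\log R$. If
$\delta_v(x_0)=0$, the same lemma gives $\E_k=\E^*$ for all $k\ge1$. Otherwise use
\eqref{eq:main} and part 4 of Theorem~\ref{thm:main}.
\end{proof}

The number $\tau(x)$ is available from the MinCE computation. It certifies
accuracy in the same way as the Newton decrement of a self-concordant function
\cite{NN}.

\begin{corollary}\label{cor:stop}
If $\sigma:=\sqrt{\tau(x)}<1/n$, then
\[
  \frac{\Vol(\E^+(x))}{\Vol(\E^*)}\ge\frac{(1-n\sigma)(1+\sigma)^n}{(1-\sigma^2)^{(n+1)/2}}.
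\]
For every $\sigma\in[0,1/n)$, equality holds at some point of a simplex.
\end{corollary}
\begin{proof}
By \eqref{eq:witness} and Proposition~\ref{prop:first}, $r(\xi(x))\le\sigma$. The
right-hand side of \eqref{eq:phir} increases with $r$, so
$\delta_v(x)\le-\log(1-n\sigma)-n\log(1+\sigma)$. Now use \eqref{eq:half}, and use
Proposition~\ref{prop:simplex} for the equality case.
\end{proof}

\section{Inexact polarity process and unconditional arithmetic estimates}\label{sec:inexact}
\subsection{The exact tolerance threshold}
\begin{definition}\label{def:oracle}
A \emph{MinCE oracle with tolerance $\epsilon\ge0$} returns, for $x\in\inte(P)$, an
ellipsoid $\wh L\supseteq(P-x)^\circ$ with $\log\Vol(\wh L)\le v(x)+\epsilon/2$.
The \emph{inexact polarity process} is Algorithm~\ref{alg:pp} with $L_k$ supplied
by such an oracle.
\end{definition}

This tolerance is the one used in \cite{Sun}. There the oracle minimizes
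$-\log\det\mathcal Q$, up to an additive error $\epsilon$, over positive-definite
matrices $\mathcal Q$ of order $n+1$ subject to
$[y^\top\ 1]\,\mathcal Q\,[y^\top\ 1]^\top\le1$ on $(P-x)^\circ$. Completing the
square writes a feasible quadratic form as
$\beta(y-\wh c)^\top\wh Q(y-\wh c)+1-\beta$, where $\beta\in(0,1)$ and
$\wh L=\E(\wh c,\wh Q)$ covers $(P-x)^\circ$. Every such pair $(\beta,\wh L)$ occurs,
and
\[
  -\log\det\mathcal Q=2\log\Vol(\wh L)-\log\bigl(\beta^n(1-\beta)\bigr).
\]
The two terms are minimized independently. Hence the two oracles can return
exactly the same ellipsoids $\wh L$.

\begin{lemma}\label{lem:h}
For $\gamma\in(0,1]$, the function $h(\gamma):=\chi(\xi_\gamma)$ satisfies
\[
  \frac{1-\gamma}{2n}\le h(\gamma)\le\frac{1-\gamma}n.
\]
\end{lemma}
\begin{proof}
Write $\gamma=e^{-\psi(\xi)}$. By \eqref{eq:chider},
$h'(\gamma)=-e^{\psi(\xi)}/(n+(n+1)\xi)$. The quotient $e^{\psi(\xi)}/(n+(n+1)\xi)$
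decreases with $\xi$, because
\[
  \psi'(\xi)\le\frac1{1+\xi}\le\frac{n+1}{n+(n+1)\xi}.
\]
It therefore increases with $\gamma$, and $h$ is concave. We have $h(1)=0$,
$h'(1)=-1/n$ and $h(0+)=\chi(\infty)\ge1/(2n)$. The graph of $h$ lies above its
chord and below its tangent at $1$, which gives both bounds.
\end{proof}

\begin{theorem}\label{thm:inexact}
Let $n\ge2$, $\gamma\in(0,1)$ and
$\epsilon^*:=2h(\gamma)\in[\frac{1-\gamma}n,\frac{2(1-\gamma)}n]$. Consider the
inexact polarity process with tolerance $\epsilon$.
\begin{enumerate}
\item If $\epsilon<\epsilon^*$, then for every convex body, starting point and
oracle, $\E_k$ is $\gamma$-maximal for all sufficiently large $k$.
\item If $\epsilon>\epsilon^*$, then there are a simplex, a starting point and an
oracle for which no $\E_k$ is $\gamma$-maximal.
\item If $\epsilon\le(1-\gamma)/(2n)$, then $\E_k$ is $\gamma$-maximal for every
\[
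  k\ge2+4n\Bigl(\delta_v(x_0)+\log\frac1{1-\gamma}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\ge1$ write $\Delta_k:=\Delta(\E_k)=\psi(\zeta_k)$ and
$\gamma_k:=e^{-\Delta_k}$. By Lemma~\ref{lem:polar},
$\Vol(\E_{k+1})\ge1/\Vol(L_k)$, so $\Delta_{k+1}\le\delta_v(x_k)+\epsilon/2$ for
$k\ge0$. Inequality \eqref{eq:B} holds for every inscribed ellipsoid, so
$\xi(x_k)\le\zeta_k$ for $k\ge1$. Therefore
\begin{equation}\label{eq:inexactrec}
  \Delta_{k+1}\le\varphi(\zeta_k)+\frac\epsilon2=\Delta_k-h(\gamma_k)+\frac\epsilon2,\qquad k\ge1.
\end{equation}

\emph{Part 1.} If $\E_k$ is $\gamma$-maximal, then $\zeta_k\le\xi_\gamma$, and
\eqref{eq:inexactrec} gives
$\Delta_{k+1}\le\varphi(\xi_\gamma)+\chi(\xi_\gamma)=\log(1/\gamma)$. So all later
ellipsoids are $\gamma$-maximal. If $\E_k$ is not $\gamma$-maximal, then
$h(\gamma_k)\ge h(\gamma)$, and $\Delta_{k+1}\le\Delta_k-(\epsilon^*-\epsilon)/2$.
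This cannot continue forever.

\emph{Part 2.} Choose $\xi>\xi_\gamma$ with $2\chi(\xi)\le\epsilon$. In a simplex,
let $x_0:=p(\xi)$ and $\E:=\E^+(p(\xi/\theta))$. By Proposition~\ref{prop:simplex},
$\E$ is centered at $x_0$ and $\Delta(\E)=\psi(\xi)>\log(1/\gamma)$. The covering
ellipsoid $\wh L:=(\E-x_0)^\circ$ satisfies
\[
  \log\Vol(\wh L)-v(x_0)=\Delta(\E)-\delta_v(x_0)=\chi(\xi)\le\epsilon/2.
\]
An oracle that returns $\wh L$ at $x_0$ produces $\E_k=\E$ for all $k\ge1$.

\emph{Part 3.} Here $\epsilon<\epsilon^*$. Suppose that $\E_k$ is not
$\gamma$-maximal. By the proof of part 1, $\gamma_j<\gamma$ for $1\le j\le k$. So
\eqref{eq:inexactrec} and Lemma~\ref{lem:h} give
$\Delta_{j+1}\le\Delta_j-(1-\gamma_j)/(4n)$ for $1\le j<k$. The function
$f(t):=\log(e^t-1)$ is concave on $(0,\infty)$, with $f'(\Delta_j)=1/(1-\gamma_j)$.
Hence $f(\Delta_{j+1})\le f(\Delta_j)-1/(4n)$. Since
$f(\Delta_1)<\Delta_1\le\delta_v(x_0)+1/(4n)$, we obtain
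\[
  \log(1-\gamma)<f(\Delta_k)<\delta_v(x_0)-\frac{k-2}{4n}.
\]
Thus $k$ is smaller than the stated bound.
\end{proof}

\subsection{Arithmetic counts}
We use two results of Khachiyan \cite[Theorems~3 and~4]{Kha}. Given $m$ points
that affinely span $\R^n$ and $\eta\in(0,1]$, a covering ellipsoid with at most
$1+\eta$ times the minimum volume can be found in
$\mathcal O(mn^2(n/\eta+\log\log m))$ arithmetic operations by barycentric
coordinate descent, and in $\mathcal O(m^{3.5}\log(m/\eta))$ operations by a
path-following Newton method.

\begin{corollary}\label{cor:arith}
Let $P$ be a polytope given by $m$ linear inequalities, let $x_0$ and $R$ be as
in Corollary~\ref{cor:radius}, and put $\Gamma:=1+n\log R+\log\frac1{1-\gamma}$. The
inexact polarity process with $\epsilon=(1-\gamma)/(2n)$ produces a
$\gamma$-maximal ellipsoid in
\[
  \mathcal O\Bigl(mn^3\,\Gamma\Bigl(\frac{n^2}{1-\gamma}+\log\log m\Bigr)\Bigr)
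  \qquad\text{or}\qquad
  \mathcal O\Bigl(m^{3.5}\,n\,\Gamma\log\frac m{1-\gamma}\Bigr)
\]
arithmetic operations, using the first or the second oracle respectively. The
implied constants are absolute.
\end{corollary}
\begin{proof}
The body $(P-x_k)^\circ$ is the convex hull of $m$ points that can be computed in
$\mathcal O(mn)$ operations, and polarizing an ellipsoid takes $\mathcal O(n^3)$
operations. The accuracy $\eta=(1-\gamma)/(4n)$ gives $\log(1+\eta)\le\epsilon/2$.
By part 3 of Theorem~\ref{thm:inexact}, $\mathcal O(n\Gamma)$ oracle calls suffice.
Multiply by the cost of one call and use $n<m$.
\end{proof}

Both the tolerance and the number of calls can be computed in advance from $n$,
$R$ and $\gamma$. The Newton-based count is larger than that of Anstreicher's
direct method \cite{Ans}; we do not claim a faster algorithm for MaxIE.

\section{Centrally symmetric instances}\label{sec:sym}
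Three of the four families in the experiments of \cite{Sun} are centrally
symmetric. On such bodies the exact process does not need more iterations as the
target accuracy increases.

\begin{theorem}\label{thm:sym}
Let $P\subset\R^n$ be a centrally symmetric convex body, $n\ge2$, and let
$x_0\in\inte(P)$ and $\delta_0:=\delta_v(x_0)$. For every $k\ge1$, the exact
polarity process satisfies
\[
  x_{k+1}=x^*\qquad\text{or}\qquad \Vol(\E_{k+1})\ge\frac n{n-1}\Vol(\E_k).
\]
Consequently, $x_k=x^*$ and $\E_{k+1}=\E^*$ for every
$k\ge1+\delta_0/\log(1/\theta)$, and in particular for every $k\ge1+n\delta_0$.
\end{theorem}
\begin{proof}
By uniqueness of $\E^*$, the center of symmetry is $x^*$. Suppose that
$u:=x_{k+1}-x^*\ne0$, and let $a$ be the contact vector at $x_k$. The reflection of
$\E_{k+1}$ in $x^*$ is the translate $\E_{k+1}-2u$. It lies in $P$, so
$L(x_k)^\circ-2u\subseteq P-x_k$. Every value of $a$ lies on the boundary of
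$L(x_k)$, so the maximum of $a^\top y$ over $y\in L(x_k)^\circ$ is $1$. Since also
$a\in(P-x_k)^\circ$, we get $1-2a^\top u\le1$, that is, $a^\top u\ge0$.

The variable $a^\top u$ has positive variance, so $\Ex\log(1+t\,a^\top u)\to\infty$
as $t\to\infty$. Thus there is a $\xi$-witness at $x_k$ for every $\xi>0$. Letting
$\xi\to\infty$ in Propositions~\ref{prop:first} and~\ref{prop:second} gives
$\tau(x_k)\ge n^{-2}$ and $\delta_v(x_k)\le\Delta(\E_k)-\chi(\infty)$. By
\eqref{eq:half} and part 5 of Lemma~\ref{lem:functions},
\[
  \Delta(\E_{k+1})\le\Delta(\E_k)-\chi(\infty)+\frac{n+1}2\log(1-n^{-2})
  =\Delta(\E_k)+\log\theta.
\]
This is the first claim.

Recall that $\E^+(x^*)=\E^*$. If $x_k\ne x^*$ for some $k\ge1$, then no earlier
iterate equals $x^*$, and so
$0<\Delta(\E_k)\le\delta_0-(k-1)\log(1/\theta)$. This proves the second claim.
\end{proof}

\paragraph{The box.}
Theorem~\ref{thm:sym} is sharp for $P=[0,2]\times[-1,1]^{n-1}$. Let $x=be_1$ with
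$0<b\le\theta$, where $e_1$ is the first coordinate vector. The ellipsoid
$\E^+(x)$ is invariant under sign changes of the last $n-1$ coordinates. It
therefore has a center $te_1$ and semiaxes $\alpha_1,\dots,\alpha_n$ along the
coordinate directions. By \eqref{eq:upper} and Lemma~\ref{lem:polar}, it minimizes
\[
  -\sum_j\log\alpha_j-\frac{n+1}2\log\Bigl(1-\frac{(t-b)^2}{\alpha_1^2}\Bigr)
\]
among inscribed ellipsoids of this form that contain $x$ in their interior. The
expression decreases in each $\alpha_j$, so $\alpha_1=\min\{t,2-t\}$ and
$\alpha_2=\dots=\alpha_n=1$. Any $t>1$ is worse than $t=1$. For $b/2<t\le1$ the
expression equals $n\log t-\frac{n+1}2\log(b(2t-b))$, which is smallest at
$t=b/\theta$.

Starting from $x_0=\theta^je_1$, we thus have $x_k=\theta^{j-k}e_1$ and
$\Vol(\E_k)=\theta^{j-k}$ for $1\le k\le j$. The factor $n/(n-1)$ is attained, and
$x^*=e_1$ is reached after exactly $j$ iterations. The ellipsoid with center $x_0$
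and semiaxes $\theta^j,1,\dots,1$ shows that $\delta_0\le j\log(1/\theta)$. So the
bound of Theorem~\ref{thm:sym} for reaching $x^*$ is off by at most one iteration
on these instances.

\section{Conclusion}\label{sec:concl}
For a given dimension and initial potential gap, the polarity process is slowest
on a simplex. This comparison replaces the existential factor of \cite{Sun} by the
optimal one, for all convex bodies. The same two inequalities determine the exact
worst-case iteration count and the exact threshold for the oracle tolerance, and
they give finite termination under central symmetry.

We have not determined the worst case as a function of the radius ratio $R$ in
place of $\delta_0$. For fixed $\gamma$ and large $R$, Corollary~\ref{cor:radius}
gives $\mathcal O(n^2\log R)$ iterations. The box of Section~\ref{sec:sym}, with its
last $n-1$ coordinates scaled by $\theta^j$, has $R\le3\theta^{-j}$ for large $j$
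and needs $\Omega(n\log R)$ iterations. The correct power of $n$ in this
parametrization remains open.

\begin{thebibliography}{99}

\bibitem{AST}
Ahipasaoglu, S.D., Sun, P., Todd, M.J.: Linear convergence of a modified
Frank--Wolfe algorithm for computing minimum-volume enclosing ellipsoids.
Optimization Methods and Software \textbf{23}(1), 5--19 (2008)

\bibitem{Ans}
Anstreicher, K.M.: Improved complexity for maximum volume inscribed ellipsoids.
SIAM Journal on Optimization \textbf{13}(2), 309--320 (2002)

\bibitem{Ball}
Ball, K.: Volumes of sections of cubes and related problems. In: Geometric Aspects
of Functional Analysis, Lecture Notes in Mathematics, vol.~1376, pp.~251--260.
Springer (1989)

\bibitem{Barthe}
Barthe, F.: On a reverse form of the Brascamp--Lieb inequality. Inventiones
Mathematicae \textbf{134}, 335--361 (1998)

\bibitem{Bennett}
Bennett, G.: Probability inequalities for the sum of independent random variables.
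Journal of the American Statistical Association \textbf{57}, 33--45 (1962)

\bibitem{CCLY}
Cohen, M.B., Cousins, B., Lee, Y.T., Yang, X.: A near-optimal algorithm for
approximating the John ellipsoid. In: Conference on Learning Theory, Proceedings of
Machine Learning Research, vol.~99, pp.~849--873 (2019)

\bibitem{John}
John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies
and Essays Presented to R.~Courant on His 60th Birthday, pp.~187--204. Interscience
(1948)

\bibitem{Kha}
Khachiyan, L.G.: Rounding of polytopes in the real number model of computation.
Mathematics of Operations Research \textbf{21}(2), 307--320 (1996)

\bibitem{KT}
Khachiyan, L.G., Todd, M.J.: On the complexity of approximating the maximal
inscribed ellipsoid for a polytope. Mathematical Programming \textbf{61}, 137--159
(1993)

\bibitem{Li}
Li, X., Yu, J., Jiang, J., Gao, J., Han, A.: Beyond averaging in John ellipsoid
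approximation: high-accuracy algorithms in the leverage-score model.
arXiv:2606.20082 (2026)

\bibitem{MSW}
Meyer, M., Sch\"utt, C., Werner, E.M.: Dual affine invariant points.
arXiv:1310.0128 (2013)

\bibitem{NN}
Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex
Programming. SIAM (1994)

\bibitem{Sun}
Sun, K.: The polarity process for the maximum-volume inscribed ellipsoid problem.
arXiv:2609.10888 (2026)

\bibitem{ZG}
Zhang, Y., Gao, L.: On numerical solution of the maximum volume ellipsoid problem.
SIAM Journal on Optimization \textbf{14}(1), 53--76 (2003)

\bibitem{Zhou}
Zhou, L.: Sharp volume contraction of a centrally cut John ellipsoid.
arXiv:2611.29323 (2026)

\end{thebibliography}

\end{document}
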